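\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{On the breakdown of global synchronization in radial Kuramoto-type networks with lossy couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unloaded, lossless, first-order Kuramoto network on a tree synchronizes from almost every initial state, whatever its size and gains. We show that arbitrarily small coupling conductances destroy both kinds of uniformity. First, take identical unloaded oscillators and identical lines with any fixed conductance-to-susceptance ratio $\lambda>0$. Place them on a uniformly random tree with $N$ nodes, and draw the initial line angles uniformly from any fixed interval $[-\gamma,\gamma]$. The probability of frequency synchronization is then exponentially small in $N$, and with high probability the lines that slip forever cut the network into islands of $O(\log N)$ nodes. The constants depend on $\lambda$ and $\gamma$. This happens although the in-phase state is locally stable. Second, we give a closed-form global Lyapunov function for heterogeneous radial networks whose losses and loads satisfy an explicit bound. On a fixed unloaded tree with comparable line strengths, it yields almost global synchronization for $\lambda$ up to order $\kappa^{-1/2}$, where $\kappa$ is the ratio of the largest gain to the smallest. We prove that this order is sharp as $\kappa\to\infty$ on every tree with at least three nodes.
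\end{abstract}

\section{Introduction}

On slow timescales, droop-controlled inverters are described by a first-order Kuramoto model \cite{simpson}. The best understood case is a lossless radial network, that is, one whose graph is a tree. If no power has to be transferred, the model is a gradient system whose energy has one local minimum, and almost every trajectory converges to the in-phase state \cite{canale,survey}. The size of the network, the strengths of the lines and the droop gains play no role in this conclusion.

Conductances remove the gradient structure, and much less is known when they are present. D\"orfler and Bullo \cite{dorfler} obtained regions of attraction under connectivity conditions, and small-signal stability was studied in \cite{schiffer}. Ojo, Laib and Lestas \cite{ojo} proved that an equilibrium generates a locally asymptotically stable synchronization manifold if its line angles are smaller than $\pi/2-\psi_{\max}$, where $\psi_{\max}$ is the largest loss angle. In a ten-node simulation they also observed convergence from initial angles in that range. They point to the lack of a suitable energy-like Lyapunov function. For the swing equations, Chiang \cite{chiang} showed that no general energy function exists in the presence of losses, while under further hypotheses one exists on compact sets if the conductances are small enough. It is natural to hope that the global lossless theory survives at least for unloaded radial networks with nearly inductive lines.

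In this paper we show that no bound on the ratio $\lambda$ of conductance to susceptance is by itself enough for this, and we identify a bound that is enough.
\begin{itemize}
\item For every fixed $\lambda>0$, a typical large tree of identical unloaded oscillators splits into islands of logarithmic size. This remains true when the initial line angles are drawn from an arbitrarily small fixed interval (Theorem~\ref{thm:frag}).
\item Under an explicit bound on losses and loads, a closed-form modification of the classical energy is a Lyapunov function on the whole torus, and a radial network synchronizes almost globally (Theorem~\ref{thm:lyap}).
\item On every fixed unloaded tree with at least three nodes and comparable line strengths, the largest loss ratio that is safe for all gains of spread at most $\kappa$ has order exactly $\kappa^{-1/2}$ for large $\kappa$ (Theorem~\ref{thm:sharp}).
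\end{itemize}

Losses are known to create additional phase-locked states in loaded networks \cite{balestra,delabays}. Those states are still frequency synchronized. Closest to the attractors found here are the remotely synchronized states of star networks, in which a hub with a different natural frequency drifts against its neighbours \cite{vlasov,qin}. Our networks have no such detuning: the drift is sustained only by the losses that it causes. Frequency splitting of identical oscillators on certain graphs with cycles is studied in \cite{ashwin}, and a local obstruction containing a cycle is used in \cite{carvallo} for lossless random cubic graphs. We borrow two ideas from other areas. One is the stabilization of an unstable focus by a washout filter \cite{washout}, which we realize with branches of the network itself. The other is Schwenk's use of a fixed limb that almost every tree contains \cite{schwenk}.

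Section~\ref{sec:setup} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:example} explains the mechanism on an example, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Preliminaries and Problem Setup}\label{sec:setup}

We write $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$, $\jj$ for the imaginary unit, $\mathbf{1}$ for a vector of ones, and $\|\cdot\|$ for the 2-norm. A matrix is positive stable if all its eigenvalues have positive real part. Along trajectories, phases are lifted continuously to $\mathbb{R}$. The letters $c,C$ denote positive constants whose values may change. Symbols introduced in an appendix are local to it unless stated otherwise.

\subsection{Graph theory}

Throughout, $\mathcal{G}$ is a tree with $N$ nodes and $E=N-1$ lines, and $\mathcal{N}_i$ is the set of neighbours of node $i$. The incidence matrix is $\B\in\mathbb{R}^{N\times E}$, and $\hat\B$ is its entrywise absolute value. The line angles $x=\B^\top\delta\in\mathbb{T}^E$ are coordinates for the phases $\delta\in\mathbb{T}^N$ modulo a common rotation.

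\subsection{Problem setup}

We study the model of \cite{ojo}, written as
\begin{equation}\label{model}
\dot\delta_i=k_i\Big(P_i-\sum_{j\in\mathcal{N}_i}\big[b_{ij}\sin\delta_{ij}+a_{ij}(1-\cos\delta_{ij})\big]\Big),\qquad \delta_{ij}=\delta_i-\delta_j .
\end{equation}
Here $k_i>0$ is a droop gain, and $b_{ij}=b_{ji}>0$ and $a_{ij}=a_{ji}\ge0$ are the lossless and lossy coupling weights. In terms of the natural frequencies $\varpi_i$ of \cite{ojo}, $P_i=\varpi_i+\sum_j a_{ij}$. We put $K=\diag(k_i)$ and call $\kappa=\max_ik_i/\min_ik_i$ the gain spread.

The network is \emph{unloaded} if $P=0$. It is \emph{uniform with loss ratio $\lambda$} if it is unloaded and $k_i=1$, $b_{ij}=1$, $a_{ij}=\lambda$ throughout. In that case
\begin{equation}\label{uniform}
\dot\delta_i=-\sum_{j\in\mathcal{N}_i}p(\delta_{ij}),\qquad p(x)=\sin x+\lambda(1-\cos x).
\end{equation}

\begin{rmk}
With equal voltages, an unloaded network is one in which every power set point equals the local load. Then $\delta=0$ is an equilibrium at which no line carries power. It satisfies the hypothesis of \cite[Theorem~1]{ojo}, so it is locally asymptotically stable modulo rotation for all weights and gains. The failures of synchronization below therefore cannot be seen by small-signal analysis of the operating point.
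\end{rmk}

\section{Main Results}\label{sec:main}

\begin{defn}[Synchronization]
A solution \emph{synchronizes} if $\dot\delta(t)\to\Omega\mathbf{1}$ for some $\Omega\in\mathbb{R}$. A network synchronizes \emph{almost globally} if this holds for Lebesgue almost every initial state.
\end{defn}

\begin{defn}[Slipping lines and islands]
Along a solution, the line $(i,j)$ \emph{slips} if $\liminf_{t\to\infty}|\delta_{ij}(t)|/t>0$. The \emph{islands} of the solution are the connected components that remain when all slipping lines are deleted from $\mathcal{G}$.
\end{defn}

A solution that synchronizes has a single island, with $N$ nodes. Our first result shows that typical solutions on large lossy trees are very far from this.

\begin{thrm}[Fragmentation]\label{thm:frag}
Fix $\lambda>0$ and $\gamma\in(0,\pi]$. Let $\mathcal{G}$ be chosen uniformly among the labelled trees with $N$ nodes. Start the uniform network \eqref{uniform} from line angles that are independent and uniform on $[-\gamma,\gamma]$. There are $c,C>0$, depending only on $\lambda$ and $\gamma$, such that for all $N$ and $s$
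\begin{equation}\label{tail}
\Pr(\text{some island has at least $s$ nodes})\le CN^{5/2}e^{-cs}.
\end{equation}
In particular, the probability of synchronization is exponentially small in $N$, and with probability tending to one every island has fewer than $(3/c)\log N$ nodes.
\end{thrm}

The proof is in Appendix~\ref{app:frag}. For $\lambda=0$ the same experiment ends in synchronization with probability one, for every $N$.

\begin{rmk}
For $\gamma<\pi/2-\arctan\lambda$, the initial state in Theorem~\ref{thm:frag} is a uniformly random point of the set $\mathcal{C}(\gamma)=\{\|\B^\top\delta\|_\infty\le\gamma\}$ used in \cite{ojo}. The convergence from this set that was observed there in an example is thus not a general property. On most large trees it fails on all but an exponentially small part of $\mathcal{C}(\gamma)$, however small the fixed number $\gamma$ is.
\end{rmk}

The main step is to build a finite tree that runs below the nominal frequency forever, regardless of what the rest of the network does. By an \emph{input} we mean a continuous function $w$ with $|w(t)|\le 2\max|p|$, added to the right-hand side at the root. This covers the effect of two further lines attached there.

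\begin{prop}[Self-sustained pacemakers]\label{prop:pace}
Let $\lambda,\gamma>0$. There is $\omega_0>0$ such that, for every sufficiently large integer $M$, there are a finite tree $\mathcal{T}_M$ with root $o$ and a nonempty open set $O_M$ of line angles, all in $(-\gamma,\gamma)$, with the following property. For every input and every solution of \eqref{uniform} on $\mathcal{T}_M$ that starts in $O_M$, all limit points of $-\delta_o(t)/t$ as $t\to\infty$ lie in $[0.8\,\omega_0/M,\ 1.2\,\omega_0/M]$. The degree of the root increases strictly with $M$.
\end{prop}

The proof is in Appendix~\ref{app:pace}.

We next give a condition under which the lossless picture does survive. Let $A=\B^\top K\B$, which is positive definite, let $\chi$ be its condition number, and let $\Gamma=A^{-1}\B^\top K$. Indexing lines by $e$, we can write \eqref{model} as
\begin{equation}\label{edge}
\dot x=-Af(x),\qquad f(x)=\col(b_e\sin x_e)+\Gamma\big(\hat\B\col(a_e(1-\cos x_e))-P\big).
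\end{equation}
The vector $\Gamma P$ lists the steady line flows of the lossless network. Put
\[
\eta=\frac{\|\Gamma P\|_\infty+4E\max_ea_e}{\min_eb_e}.
\]

\begin{thrm}[Global Lyapunov function]\label{thm:lyap}
Consider \eqref{model} on a tree and suppose that $5\eta\sqrt\chi\le1$. Then
\begin{equation}\label{V}
V(x)=-\sum_e\frac{b_e\cos x_e}{\sqrt{\cos^2x_e+(f_e(x)/b_e)^2}}
\end{equation}
is smooth and satisfies $\dot V\le-\frac15f^\top Af$ on all of $\mathbb{T}^E$. System \eqref{edge} has exactly $2^E$ equilibria, all hyperbolic, and every solution of \eqref{model} synchronizes. Almost every solution of \eqref{edge} converges to the only stable equilibrium, at which $|x_e|\le\arcsin\eta$ for all $e$.
\end{thrm}

The proof is in Appendix~\ref{app:lyap}.

\begin{rmk}
Without losses and loads, $\eta=0$ and $V=-\sum_eb_e\cos x_e$ is the classical energy. For a uniform network, $\eta\le4N\lambda$. The nonzero Laplacian eigenvalues of a connected graph lie in $[4/N^2,N]$, so the hypothesis holds if $\lambda\le N^{-5/2}/10$. Together with Theorem~\ref{thm:frag}, this shows that the limits $\lambda\to0$ and $N\to\infty$ do not commute.
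\end{rmk}

Unlike the lossless result and the local result of \cite{ojo}, Theorem~\ref{thm:lyap} involves the gains: $\chi\le\kappa\chi_0$, where $\chi_0$ is the condition number of $\B^\top\B$. This dependence has the correct order. Let $\lambda_c(\mathcal{G},\kappa)$ be the supremum of the numbers $\bar\lambda$ such that every unloaded network on $\mathcal{G}$ with $b_{ij}\in[1,2]$, $a_{ij}\le\bar\lambda b_{ij}$ and gain spread at most $\kappa$ synchronizes almost globally.

\begin{thrm}[Sharp order of the admissible losses]\label{thm:sharp}
Let $\mathcal{G}$ be a tree with $N\ge3$. There are $C,\lambda_0>0$, depending on $\mathcal{G}$, with the following property. For every $\lambda\in(0,\lambda_0]$, some unloaded network on $\mathcal{G}$ with $b_{ij}\in[1,2]$, $a_{ij}=\lambda b_{ij}$ and gain spread at most $(C/\lambda)^2$ has an exponentially stable periodic orbit in $\mathbb{T}^E$ on which two lines slip. Consequently, for all $\kappa\ge(C/\lambda_0)^2$,
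\begin{equation}\label{law}
\frac{1}{40E\sqrt{\chi_0}}\,\kappa^{-1/2}\le\lambda_c(\mathcal{G},\kappa)\le C\kappa^{-1/2}.
\end{equation}
\end{thrm}

The proof is in Appendix~\ref{app:sharp}. No function on $\mathbb{T}^E$ decreases strictly along a periodic orbit. Hence no other global Lyapunov function can improve the order $\kappa^{-1/2}$ achieved by \eqref{V}.

\begin{rmk}
The constants in Theorem~\ref{thm:frag} are not explicit, and the trees $\mathcal{T}_M$ are very large and contain nodes of high degree. The theorem rules out guarantees that hold for all trees. It does not predict the size at which a practical feeder fails. Theorem~\ref{thm:sharp}, in contrast, applies already to three inverters.
\end{rmk}

\section{Example}\label{sec:example}

Consider the unloaded path $1$--$0$--$2$ with a common loss ratio $\lambda$. With equal lines, $\eta=8\lambda$ and $\chi\le3\kappa$, so Theorem~\ref{thm:lyap} applies for $\lambda\le1/(70\sqrt\kappa)$. The network constructed in Appendix~\ref{app:sharp} has nearly equal lines:
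\[
b_{01}=1+\beta\lambda^2,\quad b_{02}=1,\quad k_1=1,\quad k_2=3,\quad k_0=1/(\varepsilon\lambda^2),
\]
where $\beta\approx6.078$ and $\varepsilon$ is a small constant. On its stable periodic orbit, nodes $1$ and $2$ stay within $O(\lambda)$ of antiphase. Their synchronizing torques on node $0$ almost cancel. The two loss terms add up instead, and they make node $0$ rotate. Nodes $1$ and $2$ feel only the average of this fast rotation, which keeps them near antiphase.

With identical lines we use three neighbours, placed $120^\circ$ apart around a rotating node. This arrangement is an unstable focus of the averaged dynamics, and branches with slow end nodes make it stable. A slow node is in turn imitated by an ordinary node that carries many pendant paths. Small initial angles along these paths move the node to any required phase.

\section{Conclusion}\label{sec:conc}

Almost global synchronization of unloaded radial networks does not survive small losses uniformly in the size or in the gains. On a fixed tree with at least three nodes and comparable lines, it survives up to a loss ratio of order $\kappa^{-1/2}$, and an explicit Lyapunov function attains this order. For a fixed positive loss ratio, typical large trees of identical oscillators fragment even from small initial angles. We have not determined whether identical oscillators can fail to synchronize for all small $\lambda$ on trees whose degrees are bounded independently of $\lambda$.

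\appendices

\section{Proof of Theorem \ref{thm:frag}}\label{app:frag}

Let $\mathsf{T}$ be an ordered Galton--Watson tree with Poisson$(1)$ offspring, and give its lines independent uniform angles in $[-\gamma,\gamma]$. This tree is almost surely finite, and
\[
\Pr(|\mathsf{T}|=N)=e^{-N}N^{N-1}/N!\ge cN^{-3/2}.
\]
Conditioned on $|\mathsf{T}|=N$ and labelled at random, it is a uniform labelled tree \cite{aldous}.

Fix a large $M$ and orderings of the trees $\mathcal{T}_M$ and $\mathcal{T}_{2M}$ of Proposition~\ref{prop:pace}. Let $n_1,n_2$ be their numbers of nodes. The \emph{branch} of a node consists of that node and its descendants. Call $v$ a \emph{gate} if it has a last child $v'$, which has a last child $v''$, and
\begin{itemize}
\item the branch of $v$, without the branch of $v'$, is a copy of $\mathcal{T}_M$ with angles in $O_M$;
\item the branch of $v'$, without the branch of $v''$, is a copy of $\mathcal{T}_{2M}$ with angles in $O_{2M}$.
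\end{itemize}
Each copy is joined to the rest of the network by at most two lines, both at its root. By Proposition~\ref{prop:pace}, the limit points of $-\delta_v/t$ are at least $0.8\,\omega_0/M$, and those of $-\delta_{v'}/t$ are at most $0.6\,\omega_0/M$. Hence the line $(v,v')$ slips. Delete this line at every gate. Each island lies within one of the resulting components.

Let $S_v$ be the size of the component of $v$ within its own branch. It depends only on that branch. Write $S$ for its value at the root, and put $\Phi(z)=\mathbb{E}z^S$ for $z\in[0,1]$. Let $\tilde S=1+\sum_vS_v$, where the sum is over the children of the root, so that $\mathbb{E}z^{\tilde S}=ze^{\Phi(z)-1}$. If the root is not a gate, then $S=\tilde S$.

The root is a gate with some probability $\rho>0$. On this event no other node of the two copies is a gate: $v'$ has the wrong number of children, and the other nodes have too few descendants. Thus $S=n_1$ and $\tilde S=n_1+n_2+S_{v''}$, where $S_{v''}$ has conditionally the law of $S$. It follows that
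\begin{equation}\label{gf}
\Phi=ze^{\Phi-1}+\rho z^{n_1}-\rho z^{n_1+n_2}\Phi .
\end{equation}
At $(z,\Phi)=(1,1)$, the derivative of the right-hand side with respect to $\Phi$ is $1-\rho\ne1$. By the implicit function theorem, $\Phi$ extends analytically across $z=1$. A power series with nonnegative coefficients is singular at its radius of convergence (Pringsheim's theorem). The radius therefore exceeds $1$, and $\Pr(S\ge s)\le Ce^{-cs}$.

Every component has size $S_v$, where $v$ is its node closest to the root. Given that the $i$th node in depth-first order exists, its branch has the law of $\mathsf{T}$. Therefore
\[
\Pr\big(|\mathsf{T}|=N\text{ and }S_v\ge s\text{ for some }v\big)\le N\Pr(S\ge s).
\]
Dividing by $\Pr(|\mathsf{T}|=N)$ gives \eqref{tail}. The remaining assertions follow by taking $s=N$ and $s=(3/c)\log N$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:pace}}\label{app:pace}

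We use two notions, which also appear in Appendix~\ref{app:trap}. A \emph{mass network} is a finite tree with root $o$, positive integers $m_v$, and dynamics
\begin{equation}\label{mass}
m_v\dot\theta_v=-\sum_{v'\in\mathcal{N}_v}p(\theta_v-\theta_{v'})+1_{\{v=o\}}\,w(t),
\end{equation}
where $w$ is an input. A \emph{trap} consists of numbers $T,\omega>0$ and nonempty compact sets $Q,Q'$ of line angles, with $Q'\subset\operatorname{int}Q$, such that the following holds. For every input, each solution that starts in $Q$ lies in $Q'$ at time $T$ and satisfies
\begin{equation}\label{advance}
|\theta_o(T)-\theta_o(0)+\omega T|\le\omega T/10 .
\end{equation}
By Lemma~\ref{lem:trap} in Appendix~\ref{app:trap}, some mass network has a trap. Fix one, and choose phases $\Delta_v\in[-2\pi,0]$ whose line angles lie in $Q'$.

We may decrease $\gamma$ so that $\gamma<\pi/2-\arctan\lambda$. Let $h$ be as in Lemma~\ref{lem:tails} in Appendix~\ref{app:tails}. Form $\mathcal{T}_M$ by attaching $Mm_v$ pendant paths of $h$ nodes to every node $v$ of the mass network, and run \eqref{uniform} on it. The degree of the root increases strictly with $M$. Let $w_v(t)$ be the right-hand side of \eqref{mass}, evaluated at the phases $\delta_v(t)$ of the original nodes. It is bounded by a constant $W$ that does not depend on $M$.

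Let $\epsilon>0$ be small. Apply Lemma~\ref{lem:tails} at every original node, with $\Delta=\Delta_v$, $R=Mm_v$ and a common $T_0$. Let $O_M$ consist of the initial states whose pendant angles lie in the open sets of that lemma and whose other line angles lie in $(-\epsilon,\epsilon)$. For small $\epsilon$, \eqref{place} shows that the line angles between the original nodes are in $Q$ at time $T_0$.

Suppose that they are in $Q$ at a time $s\ge T_0$. Consider the interval $[s,s+MhT]$ in the rescaled time $(t-s)/(Mh)$. By \eqref{heavy}, the phases of the original nodes satisfy the integral form of \eqref{mass} with an error of at most $\epsilon(1+hT)$. By Gronwall's inequality, they stay within $C\epsilon$ of the exact solution with the same initial state and the rescaled input. Here $C$ does not depend on $M$, $s$ or the input.

Fix $\epsilon$ small enough. Then at time $s+MhT$ the line angles are again in $Q$, and the root phase has decreased by an amount in $[0.8\,\omega T,1.2\,\omega T]$. Induction and the boundedness of $\dot\delta_o$ give the claim with $\omega_0=\omega/h$. \hfill$\blacksquare$

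\section{Proof of Theorem \ref{thm:lyap}}\label{app:lyap}

We first bound $\Gamma$. Let $q_i=k_i^{-1}/\sum_jk_j^{-1}$, so that $\B^\top Kq=0$. For $z\in\mathbb{R}^N$, the vector $z-q\mathbf{1}^\top z$ has zero sum. It thus equals $\B\phi$ for a unique $\phi$, and $\Gamma z=\phi$. Summing over the set $S_e$ of nodes on the source side of $e$ gives
\[
\Gamma_{ei}=1_{\{i\in S_e\}}-\sum_{j\in S_e}q_j\in[-1,1].
\]
Write $u_e=f_e/b_e=\sin x_e+d_e(x)$. The entries of $\Gamma\hat\B$ lie in $[-2,2]$, so
\begin{equation}\label{dbound}
|d_e|\le\eta,\qquad |\partial d_e/\partial x_g|\le\eta|\sin x_g|/(2E).
\end{equation}
Note that $\eta\le1/5$. The number $r_e=(\cos^2x_e+u_e^2)^{1/2}$ lies in $[1-\eta,1+\eta]$, so $V$ is smooth. Differentiation gives
\begin{equation}\label{gradV}
\frac{\partial V}{\partial x_g}=\frac{1+d_g\sin x_g}{r_g^3}\,f_g+\sum_e\frac{\cos x_e}{r_e^3}\,\frac{\partial d_e}{\partial x_g}\,f_e .
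\end{equation}
From $r_g^2=1+2d_g\sin x_g+d_g^2$ and $|u_g|\le r_g$ we get
\[
r_g^2-\eta r_g\le r_g^2-d_gu_g=1+d_g\sin x_g\le r_g .
\]
The first coefficient in \eqref{gradV} therefore lies between $(1+\eta)^{-2}$ and $(1-\eta)^{-2}$, and so within $3\eta$ of $1$. By \eqref{dbound}, the matrix in the second term has norm at most $\eta/(2(1-\eta)^2)\le\eta$. Thus $\nabla V=(I+\Delta)f$ with $\|\Delta\|\le4\eta$, and
\begin{equation}\label{Vdot}
\dot V\le-f^\top Af+\|A^{1/2}\Delta f\|\,\|A^{1/2}f\|\le-(1-4\eta\sqrt\chi)f^\top Af\le-\tfrac15f^\top Af .
\end{equation}

At an equilibrium, $\sin x_e=-d_e\in[-\eta,\eta]$. Fix the signs $\varsigma_e$ of the cosines. By \eqref{dbound}, the map $\col(\sin x_e)\mapsto-d$ sends $[-\eta,\eta]^E$ into itself. Its Lipschitz constant in the maximum norm is at most $\eta^2/(2\sqrt{1-\eta^2})<1$. So there is exactly one equilibrium for each of the $2^E$ sign patterns.

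At such a point $\partial u/\partial x$ is strictly diagonally dominant, so $u$ is a local coordinate. In this coordinate
\[
V=\text{const}+\frac12\sum_e\frac{\varsigma_eb_e}{\cos^2x_e}\,u_e^2+O(\|u\|^3).
\]
The quadratic terms of \eqref{Vdot} show that the Hessian $H$ of $V$ and the Jacobian $J$ of \eqref{edge} satisfy $HJ+J^\top H\prec0$. By the inertia theorem \cite{inertia}, $J$ has no eigenvalue on the imaginary axis, and it has as many unstable eigenvalues as $H$ has negative ones. This is the number of $e$ with $\varsigma_e=-1$.

By \eqref{Vdot} and LaSalle's principle, every solution converges to one of the finitely many equilibria. Then $\dot\delta$ converges and $\B^\top\dot\delta\to0$, so the solution synchronizes. The stable manifolds of the $2^E-1$ unstable equilibria have measure zero, which proves the last assertion. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

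The lower bound in \eqref{law} follows from Theorem~\ref{thm:lyap}, because $\eta\le8E\bar\lambda$ and $\chi\le\kappa\chi_0$. The upper bound follows from the first assertion, which we now prove.

\emph{Scaling.} Choose a node $0$ with two neighbours $1$ and $2$. Deleting the lines $(0,1)$ and $(0,2)$ leaves three subtrees. Let $\iota(i)\in\{0,1,2\}$ be the chosen node in the subtree of $i$. Set $b_{01}=1+\beta\lambda^2$, with $\beta>0$ fixed below, and $b_{ij}=1$ on all other lines. For small $\varepsilon>0$ put $\mu=\varepsilon\lambda$ and
\[
k_1=1,\qquad k_2=3,\qquad k_0=1/(\varepsilon\lambda^2),\qquad k_i=\mu^{-2}\quad(i\notin\{0,1,2\}).
\]
Define $x,u,\zeta$ by $\delta_1-\delta_0=x$, $\delta_1-\delta_2=\pi+\lambda u$ and $\delta_i-\delta_{\iota(i)}=\mu\zeta_i$. The powers that leave nodes $1,2,0$ through the two chosen lines are
\begin{align*}
Q_1&=b_{01}p(x)=\sin x+\lambda(1-\cos x)+O(\lambda^2),\\
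Q_2&=p(x-\pi-\lambda u)=-\sin x+\lambda(1+\cos x+u\cos x)+O(\lambda^2),\\
Q_0&=b_{01}p(-x)+p(\pi+\lambda u-x)=\lambda(2-u\cos x)+\lambda^2(u-\beta-\tfrac12u^2)\sin x+O(\lambda^3).
\end{align*}
Let $\mu L_i$ be the power that leaves node $i$ through the other lines. Then $L_i$ is smooth in $(\zeta,\lambda,\mu)$, and at $\mu=0$ it equals the sum of $\zeta_i-\zeta_j$ over those lines. In the time $t/\mu$ we have $\delta_0'=-Q_0/\lambda-\varepsilon L_0$ and $\delta_j'=-\mu k_j(Q_j+\mu L_j)$ for $j=1,2$. Hence
\begin{equation}\label{sp}
\begin{aligned}
x'&=Q_0/\lambda+\varepsilon L_0-\mu(Q_1+\mu L_1),\\
u'&=\varepsilon\,[\,3(Q_2+\mu L_2)-(Q_1+\mu L_1)\,],\\
\mu\zeta_i'&=-L_i-\delta'_{\iota(i)}\qquad(i\notin\{0,1,2\}).
\end{aligned}
\end{equation}

\emph{Reduction.} Regard $\varepsilon,\lambda,\mu$ as independent small parameters. The right-hand sides of \eqref{sp} are smooth in them. Let $x\in\mathbb{T}$, and let $u$ range over a compact neighbourhood of $u_*=\sqrt{63}/4$ inside $(0,2)$.

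At $\mu=0$ the last right-hand side is affine in $\zeta$. Its matrix is minus a grounded Laplacian plus $O(\varepsilon)$, so it is Hurwitz. In this situation Fenichel's theorem \cite{fenichel} gives a locally invariant, exponentially attracting manifold $\zeta=\zeta(x,u,\varepsilon,\lambda,\mu)$. It is $C^3$ up to $\mu=0$, where it is the zero set of that right-hand side. (For $N=3$ no reduction is needed.)

Now put $\mu=\varepsilon\lambda$ again. On the manifold $x'>0$, and $du/dx=\varepsilon G(x,u,\varepsilon,\lambda)$ with $G\in C^3$. Let $D(u,\varepsilon,\lambda)$ be the change in $u$ between $x=-\pi$ and $x=\pi$, as a function of the initial value.

Clearly $D=0$ at $\varepsilon=0$. At $\lambda=0$, the $n_0$ other nodes in the subtree of node $0$ have $L_i=-\delta_0'$. The $L_i$ sum to zero over this subtree, so $L_0=n_0\delta_0'$ and
\[
G(x,u,\varepsilon,0)=-\frac{4(1+\varepsilon n_0)\sin x}{2-u\cos x}.
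\]
This is odd in $x$, so the solutions $u(x)$ are even, and $D=0$ at $\lambda=0$ as well. Hence $D=\varepsilon\lambda\tilde D$ with $\tilde D\in C^1$. This factorization is what allows $\varepsilon$ to be chosen independently of $\lambda$.

\emph{The return map.} Since $G(x,u,0,\lambda)=\lambda(3Q_2-Q_1)/Q_0$, differentiation in $\lambda$ gives
\[
\tilde D(u,0,0)=\int_{-\pi}^{\pi}\Big[\frac{2+(4+3u)\cos x}{2-u\cos x}+\frac{4(u-\beta-u^2/2)\sin^2x}{(2-u\cos x)^2}\Big]dx .
\]
With $\rho=\sqrt{4-u^2}$ we have
\[
\int_{-\pi}^{\pi}\frac{dx}{2-u\cos x}=\frac{2\pi}{\rho},\qquad
\int_{-\pi}^{\pi}\frac{\cos x\,dx}{2-u\cos x}=u\int_{-\pi}^{\pi}\frac{\sin^2x\,dx}{(2-u\cos x)^2}=\frac{2\pi u}{\rho(2+\rho)} .
\]
Therefore
\[
\tilde D(u,0,0)=\frac{2\pi}{\rho(2+\rho)}\big[4+2\rho+8u+u^2-4\beta\big].
\]
At $u_*$ we have $\rho=1/4$. Choose $\beta=135/64+\sqrt{63}/2$, so that the bracket vanishes there. Its derivative at $u_*$ is $8+2u_*-2u_*/\rho=8-6u_*<0$.

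For all sufficiently small $\varepsilon,\lambda>0$, the return map $u\mapsto u+\varepsilon\lambda\tilde D$ thus has a fixed point near $u_*$ with multiplier in $(0,1)$. Since the manifold is exponentially attracting, this gives an exponentially stable periodic orbit of \eqref{sp}. On it $x'>0$ and $u$ is bounded, so the lines $(0,1)$ and $(0,2)$ slip. Finally, fix $\varepsilon$. For small $\lambda$ we have $b_{01}\in[1,2]$, and the gain spread is at most $(\varepsilon\lambda)^{-2}$. This proves the claim with $C=1/\varepsilon$. \hfill$\blacksquare$

\section{Lemma \ref{lem:trap} and its proof}\label{app:trap}

\begin{lem}[Existence of a trap]\label{lem:trap}
For every $\lambda>0$, some mass network \eqref{mass} has a trap in the sense of Appendix~\ref{app:pace}.
\end{lem}

\begin{IEEEproof}
Write $p(x)=\lambda+\im(ye^{\jj x})$ with $y=1-\jj\lambda$.

\emph{Step 1: a rotor.} A rotor consists of a hub with phase $\phi$ and $r$ leaves attached to the hub, all of mass one. We take $r=0$ if $\lambda\ne1$ and $r=6$ if $\lambda=1$. The hub is also joined to three nodes called ports. Their phases $\theta_1,\theta_2,\theta_3$ are frozen for the moment. With $Z=\sum_ie^{\jj\theta_i}$, and with $z_a$ the phase of leaf $a$ minus $\phi$,
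\[
\dot\phi=-3\lambda-\im(y\bar Ze^{\jj\phi})-\sum_ap(-z_a),\qquad \dot z_a=-p(z_a)-\dot\phi .
\]
At $Z=0$ there is a solution $\phi=-\nu t$, $z_a=z_*$, with $\nu>0$. If $r=0$, then $\nu=3\lambda$. If $r=6$, we need $\nu=p(z_*)=3+6p(-z_*)$, that is, $7\sin z_*-5(1-\cos z_*)=3$. This equation has a root in $(0,\pi/4)$, because $6\sqrt2-5>3$. At that root $\alpha=p'(z_*)$ and $\beta=p'(-z_*)$ are positive, so the linearization $-\alpha I-\beta\mathbf{1}\mathbf{1}^\top$ of the $z$-equations is negative definite.

Let $D$ be the set of rotor states with arbitrary $\phi$ and with $z$ in a small closed ball about $z_*\mathbf{1}$. Define $D'$ in the same way with half the radius. For $r=0$, both sets are the circle. There is $Z_0>0$ with the following two properties.
\begin{itemize}
\item If $|Z(t)|\le Z_0$, with $Z$ possibly varying in time, then solutions that start in $D$ stay there, and they lie in $D'$ after a bounded time.
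\item For frozen $|Z|\le Z_0$, the periodic orbit persists, depends smoothly on $Z$, and attracts $D$ at a uniform exponential rate.
\end{itemize}
For frozen ports and any solution in $D$, the average of $p(\theta_i-\phi)$ over a time $T_1$ is therefore $F_i(\theta)+O(1/T_1)$, uniformly. Here $F_i$ is the mean over the periodic orbit. It is smooth and invariant under a common rotation.

We compute $F_i$ to first order in $Z$. The frequency of the orbit is smooth in $Z$ and depends only on $|Z|$, so it is $\nu+O(|Z|^2)$. The first-order correction to $\phi=-\nu t$ is then a periodic solution of the linearized equations, forced by $-\im(y\bar Ze^{-\jj\nu t})$. Up to a constant, it equals $-\im(y\bar Ze^{-\jj\nu t}/Y)$, where
\[
Y=-\jj\nu\quad(r=0),\qquad Y=-\jj\nu\Big(1+\frac{6\beta}{\alpha-\jj\nu}\Big)\quad(r=6).
\]
The mean of $e^{-\jj\phi}$ is thus $y\bar Z/(2Y)+O(|Z|^2)$, and
\[
F_i(\theta)=\lambda+\tfrac23\im(ge^{\jj\theta_i}\bar Z)+O(|Z|^2),\qquad g=\frac{3y^2}{4Y}.
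\]
Explicitly,
\[
g=\frac12+\jj\,\frac{1-\lambda^2}{4\lambda}\quad(\lambda\ne1),\qquad
g=\frac{3}{2\nu}\Big(1+\frac{6\beta}{\alpha-\jj\nu}\Big)^{-1}\quad(\lambda=1).
\]
In both cases $\re g>0$ and $\im g\ne0$. (The leaves serve only to make $\im g\ne0$ when $\lambda=1$.)

At $\theta_i=2\pi i/3$ we have $Z=0$ and $F_i=\lambda$. The Jacobian $J$ of $F$ at this point has entries $-\frac23\re(ge^{\jj(\theta_i-\theta_{i'})})$. It is circulant, with eigenvalues $0,-g,-\bar g$. Because $g$ is not real, we can choose $\sigma_0$ with
\begin{equation}\label{window}
\re g<\sigma_0<|g|^2/\re g .
\end{equation}

\emph{Step 2: stabilizing the ports.} Attach to each port $q$ paths of $\ell=\lfloor q/(\sigma_0+\lambda^2)\rfloor$ lines. Give the $3q$ far ends mass $m$, and give the ports and the interior nodes mass one. Replace the power sent from port $i$ to the rotor by $F_i(\theta)$. We call this averaged system a \emph{cell}.

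We look for a locked state of frequency $-\omega_1/m$ in which the ports are $2\pi/3$ apart and all paths have the same angles $x_1,\dots,x_\ell$. Each angle is the outer phase minus the inner phase. The equations are
\begin{equation}\label{locked}
\lambda+qp(-x_1)=\frac{\omega_1}{m},\qquad p(x_k)+p(-x_{k+1})=\frac{\omega_1}{m}\quad(k<\ell),\qquad p(x_\ell)=\omega_1 .
\end{equation}
First put $1/m=0$ and let $q$ be large. Solving successively gives $x_1=\lambda/q+O(q^{-2})$ and $x_{k+1}=x_k+\lambda x_k^2+O(x_k^3)$. By induction,
\[
1/x_k=q/\lambda-\lambda k+O(1)\qquad(k\le\ell).
\]
Indeed, the right-hand side is at least $cq$ by the choice of $\ell$, so each step contributes an error $O(1/q)$. All $x_k$ are thus positive and of order $1/q$, and $\omega_1>0$.

Let $H$ be the Jacobian of the nodal output powers with respect to the phases at this state. Give a node at distance $k$ from its port the weight $\pi_k>0$, where $\pi_0=1$ and
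\[
c_k:=\pi_{k-1}p'(-x_k)=\pi_kp'(x_k).
\]
Let $\Pi$ be the diagonal matrix of these weights. Then $\Pi H=\mathcal{L}+J$, where $\mathcal{L}$ is the symmetric Laplacian of the paths with line weights $c_k$, and $J$ acts on the ports. We have
\[
c_{k+1}/c_k=1-2\lambda x_k+O(q^{-2})=(x_k/x_{k+1})^2(1+O(q^{-2})),
\]
so $c_k=(1-\lambda^2k/q)^2+O(1/q)$. The effective weight of the $q$ paths in parallel is $\sigma=q/\sum_kc_k^{-1}$. As $q\to\infty$,
\[
\frac1\sigma\to\int_0^{1/(\sigma_0+\lambda^2)}\frac{dt}{(1-\lambda^2t)^2}=\frac1{\sigma_0}.
\]
Fix $q$ so large that \eqref{window} holds with $\sigma$ in place of $\sigma_0$.

Let $H_{11}$ be the block of $H$ that belongs to the nodes of mass one. If $\xi$ vanishes at the far ends and $\xi_0$ is its restriction to the ports, then $\xi^\top\mathcal{L}\xi\ge\sigma\|\xi_0\|^2$ and $\xi_0^\top J\xi_0\ge-\re g\,\|\xi_0\|^2$. For such $\xi\ne0$,
\[
\xi^\top\Pi H\xi\ge(1-\re g/\sigma)\,\xi^\top\mathcal{L}\xi>0 .
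\]
Hence $H_{11}$ is positive stable.

Let $S$ be the Schur complement of $H_{11}$ in $H$. Given values $v_{ia}$ at the far ends, let $\bar v_i$ be their mean at port $i$. Eliminating the other nodes gives
\[
(\sigma I+J)\xi_0=\sigma\bar v,\qquad (Sv)_{ia}=\frac{\sigma}{q\pi_\ell}\,(v_{ia}-\xi_{0,i}).
\]
Up to a positive factor, $S$ is therefore the identity on vectors with $\bar v=0$, and it acts as $J(\sigma I+J)^{-1}$ on their orthogonal complement. In particular $S$ is normal. By \eqref{window},
\[
\re\frac{-g}{\sigma-g}=\frac{|g|^2-\sigma\re g}{|\sigma-g|^2}>0 .
\]
So $S$ has a simple zero eigenvalue, with eigenvector $\mathbf{1}$, and its other eigenvalues have positive real part. By normality, $S+S^\top$ is positive semidefinite with kernel spanned by $\mathbf{1}$. Deleting the row and column of one far end from $S$ thus leaves a positive stable matrix.

At $1/m=0$, the Jacobian of \eqref{locked} with respect to $(x_1,\dots,x_\ell,\omega_1)$ is triangular and invertible. The locked state therefore persists for large $m$, with a Jacobian $H(m)\to H$. We use the standard separation of eigenvalues for two timescales \cite[Ch.~2]{kokotovic}: the eigenvalues of $\diag(I,m^{-1}I)H(m)$ consist of those of $H_{11}$, up to $o(1)$, and those of $m^{-1}S$, up to $o(1/m)$. The same holds after one far end is deleted. By rotation invariance, the eigenvalue that corresponds to the zero eigenvalue of $S$ is exactly zero. We can therefore fix an integer $m$ such that $\omega_1>0$ and the linearized cell is exponentially stable
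\begin{itemize}
\item[(a)] modulo a common rotation, and
\item[(b)] when the perturbation of one chosen far end is held at zero.
\end{itemize}

\emph{Step 3: robustness to the input.} Take $n$ cells and merge their chosen far ends into a root $o$ of mass $nm$, at which the input acts. Measure the other phases of cell $a$ relative to $\theta_o$, and let $\xi_a$ be their deviation from the locked state. Put $\bar\xi=n^{-1}\sum_a\xi_a$ and $|\xi|=\max_a\|\xi_a\|$. The velocity of the root is the mean of the $n$ velocities that it would have in the separate cells, plus $w/(nm)$. Hence
\[
\dot\theta_o=-\omega_1/m+O(|\xi|+1/n),\qquad \dot\xi_a=A_1\xi_a+A_2\bar\xi+O(|\xi|^2+1/n),
\]
with matrices and constants that do not depend on $n$. The matrix $A_1$ is Hurwitz by (b), and $A_1+A_2$ is Hurwitz by (a). The linear part has the solution
\[
\xi_a(t)=e^{A_1t}(\xi_a(0)-\bar\xi(0))+e^{(A_1+A_2)t}\bar\xi(0),
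\]
which decays exponentially in $|\cdot|$, uniformly in $n$. By variation of constants, $|\xi(t)|\le Ce^{-ct}|\xi(0)|+C/n$ whenever $|\xi(0)|$ and $1/n$ are small enough.

Choose $\varrho$ small, then $n$ large, then $T_2$ large. For every input, a solution with $|\xi(0)|\le\varrho$ satisfies $|\xi(T_2)|\le\varrho/2$. Throughout $[0,T_2]$ it also satisfies $|Z|\le Z_0/2$ in every cell, and $|\dot\theta_o+\omega_1/m|\le\omega_1/(20m)$.

\emph{Step 4: restoring the rotors.} Replace $F$ in each cell by an actual rotor, and multiply the masses of all nodes outside the rotors by a large integer $M_1$. The result is a mass network. Let
\[
Q=\{|\xi|\le\varrho\}\times D^n,\qquad Q'=\{|\xi|\le3\varrho/4\}\times(D')^n,\qquad T=M_1T_2 .
\]
Consider a solution that starts in $Q$. As long as $|Z|\le Z_0$ in every cell, the rotors stay in $D$. Divide time into windows of fixed length $T_1$. In one window the phases outside the rotors move by $O(T_1/M_1)$. By continuous dependence and Step~1, the window average of $p(\theta_i-\phi)$ is $F_i(\theta)+O(1/T_1)+o(1)$ as $M_1\to\infty$.

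In the time $t/M_1\in[0,T_2]$, these phases therefore satisfy the integral form of the system of Step~3 with an error $O(1/T_1)+o(1)$. The error is uniform in the initial state and the input. Take $T_1$ large and then $M_1$ large. By Gronwall's inequality, the phases are as close as we wish to the corresponding solution of Step~3. In particular $|Z|<Z_0$ holds up to time $T$, the state at time $T$ lies in $Q'$, and \eqref{advance} holds with $\omega=\omega_1/(mM_1)$.
\end{IEEEproof}

\section{Lemma \ref{lem:tails} and its proof}\label{app:tails}

\begin{lem}[Pendant paths act as a mass]\label{lem:tails}
Let $0<\gamma<\pi/2-\arctan\lambda$, and fix an integer $h\ge1+8\pi/\gamma$. Consider \eqref{uniform} on a tree that consists of a centre $0$ and $R$ pendant paths of $h$ nodes each, with a continuous term $w(t)$ added at the centre. Let $\Delta\in[-2\pi,0]$ and $W,\epsilon>0$. For every sufficiently large $T_0$, and then every sufficiently large $R$, there is a nonempty open set of initial line angles in $(-\gamma,\gamma)$ from which, whenever $|w|\le W$,
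\begin{gather}
|\delta_0(T_0)-\delta_0(0)-\Delta|\le\epsilon,\label{place}\\
\Big|\delta_0(t)-\delta_0(s)-\frac1{Rh}\int_s^tw\Big|\le\epsilon\Big(1+\frac{t-s}{R}\Big)\qquad(t\ge s\ge T_0).\label{heavy}
\end{gather}
\end{lem}

\begin{IEEEproof}
On $[-\gamma,\gamma]$, both $p'(x)$ and $p(x)/x$ lie in a compact subset of $(0,\infty)$. As long as its angles are in this interval, a path of $h$ nodes is thus a linear consensus system with time-varying weights that are bounded above and away from zero. The spread $\max_k\delta_k-\min_k\delta_k$ of such a system decays at a uniform exponential rate \cite{moreau}. By variation of constants, under an additive disturbance of size at most $d$,
\begin{equation}\label{spread}
\text{spread}(t)\le Ce^{-ct}\,\text{spread}(0)+Cd .
\end{equation}

\emph{An isolated path.} Its angles $x_k=\delta_k-\delta_{k-1}$, $2\le k\le h$, satisfy
\[
\dot x_k=[p(x_{k-1})-p(x_k)]+[p(-x_k)-p(-x_{k+1})],\qquad x_1=x_{h+1}=0 .
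\]
Since $p$ increases on $[-\gamma,\gamma]$, the quantity $\max_k|x_k|$ does not increase. Start from $\delta_1=0$ and $x_k=-\vartheta$, where $\vartheta\in[0,\gamma/2]$. By \eqref{spread}, all phases converge exponentially to a common limit, uniformly in $\vartheta$. The limit is therefore continuous in $\vartheta$, and it is $0$ at $\vartheta=0$. The mean phase does not increase, because $p(x)+p(-x)\ge0$. At $\vartheta=\gamma/2$ the limit is thus at most $-(h-1)\gamma/4\le-2\pi$. Fix $\vartheta$ for which the limit is $\Delta$.

\emph{The whole tree.} Let $\delta_{a,k}$ be the $k$th phase on path $a$, and put $x_{a,1}=\delta_{a,1}-\delta_0$. Take the open set of initial angles within $R^{-2}$ of the values $x_{a,1}=0$ and $x_{a,k}=-\vartheta$ for $k\ge2$. The following estimates hold as long as all angles stay in $[-\gamma,\gamma]$, with constants that do not depend on $R$.

All paths are driven by the same phase $\delta_0$. Since $p'>0$, the maximum principle shows that $\max_k|\delta_{a,k}-\delta_{a',k}|$ does not increase, so it remains $O(R^{-2})$. Hence $\dot x_{a,1}=Rp(-x_{a,1})+O(1)$, which gives $x_{a,1}=O(1/R)$. Each path is therefore an isolated path subject to a disturbance of size $O(1/R)$.

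On any fixed time interval, each path stays within $O(1/R)$ of the solution chosen above, shifted by $\delta_0(0)$. The angles of that solution are at most $\gamma/2$. At all times, \eqref{spread} bounds all angles by $Ce^{-ct}+C/R$. For large $R$, these two bounds together show that no angle ever reaches $\pm\gamma$. The estimates therefore hold for all $t\ge0$, and the first one gives \eqref{place}.

Finally, let $\Theta$ be the mean of all $Rh+1$ phases. Then $|\delta_0-\Theta|\le Ce^{-ct}+C/R$, and
\[
(Rh+1)\dot\Theta=w-2\lambda\sum_{a,k}(1-\cos x_{a,k})=w+O(Re^{-2ct}+1/R).
\]
After integration, the left-hand side of \eqref{heavy} is $O(e^{-cT_0}+1/R+(t-s)/R^2)$. This proves \eqref{heavy}.
\end{IEEEproof}

\end{document}
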